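\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\def\norm#1{\|#1\|}
\def\inprod#1#2{\langle#1,\,#2\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\one{\mathbf{1}}
\def\cQ{\mathcal{Q}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf Exact projection onto the ordered weighted $\ell_1$ norm ball in $\Theta(\log\log n)$ steps on average over the radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Li proved that a dual semismooth Newton method for projecting onto the ordered weighted $\ell_1$ (OWL1) norm ball converges locally quadratically and terminates finitely, but gave no bound on the number of steps. We make both statements quantitative. Once the starting point is chosen by a short geometric search, quadratic convergence sets in after a number of steps whose average over the radius is bounded by an absolute constant. For every weight vector and every input in $\R^n$, the exact projection is then found with at most $2\log_2\log_2 n+O(1)$ isotonic regressions on average over the radius. This order is optimal for every OWL1 norm among all methods, randomized or not, that use local information on the dual function. The constant $2$ is optimal for the $\ell_1$, $\ell_\infty$, Ky Fan, OSCAR and Benjamini--Hochberg weights. Without the search, the largest possible average is $(1+o(1))\ln n/\ln\ln n$. We also give sharp bounds that hold for every radius.
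\end{abstract}
\noindent
\textbf{Keywords:} ordered weighted $\ell_1$ norm ball, semismooth Newton method, iteration complexity, maximal inequality, oracle lower bound

\medskip
\noindent
\textbf{AMS subject classifications:} 90C20, 90C25, 90C60

\section{Introduction}

Fix $n\ge2$ and weights $\lambda_1\ge\cdots\ge\lambda_n\ge0$ with $\lambda_1>0$. The associated ordered weighted $\ell_1$ (OWL1) norm is
\[
\kappa_\lambda(x)=\sum_{i=1}^n\lambda_i|x|_i^\downarrow,\quad x\in\R^n,
\]
where $|x|^\downarrow$ lists the absolute values of the entries of $x$ from largest to smallest. We study the number of steps needed to compute exactly the projection
\begin{equation}\label{prob:proj}
x^*:=\argmin_x\Big\{\frac12\norm{x-b}^2 \;\Big|\; \kappa_\lambda(x)\le\tau\Big\}.
\end{equation}
Only the case $0<\tau<\kappa_\lambda(b)$ is of interest, so we write $\tau=\beta\kappa_\lambda(b)$ with $\beta\in(0,1)$.

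The OWL1 norms include the $\ell_1$, $\ell_\infty$ and vector Ky Fan norms, the OSCAR regularizer, and the penalty of the SLOPE estimator \cite{Bogdan,Zeng}. After sorting, the proximal mapping of $\kappa_\lambda$ is an isotonic regression, which the pool adjacent violators algorithm (PAVA) solves in $O(n)$ operations \cite{Best,Bogdan}. Problem \eqref{prob:proj} is harder because a scalar multiplier must also be found.

Davis \cite{Davis} solved \eqref{prob:proj} exactly by merging groups of coordinates in at most $n$ rounds. His bound is $O(n\log n)$ operations, also for sorted input. Other methods solve a scalar equation for the multiplier, at the price of one PAVA call per evaluation. Zeng and Figueiredo \cite{Zeng} used the Dekker--Brent method, and Liu, Xu and Lin \cite{Liu} a modified secant method. Recently, Wu and Ding \cite{Wu} studied a safeguarded secant method and bisection, the latter with an $O(\log(1/\epsilon))$ bound for accuracy $\epsilon$. The work closest to ours is that of Li and Li \cite{LiLi}, who proposed a dual semismooth Newton method, called {\sc Ssn}, and observed that it stops after about three or four steps in dimensions up to $10^8$. Their Theorems 1 and 2 state that {\sc Ssn} converges, that eventually it takes unit steps and converges quadratically, and that eventually it is exact. These theorems do not say when any of this happens.

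More is known in related settings. For the $\ell_1$ ball, Newton's method amounts to Michelot's algorithm \cite{Michelot} and can take a number of steps linear in $n$ \cite{Cominetti,Condat}. For convex scalar equations, global linear convergence of Newton's method follows from an inequality of Radzik \cite{Radzik}; see also \cite{Aravkin}. Ye \cite{Ye} combined a geometric binary search with Newton's method for a class of smooth functions. Doubly logarithmic average costs, with matching lower bounds, are known for searching a random table \cite{YaoYao} and for finding a zero of a random smooth function \cite{Novak}. These last three results need smooth or random data. To our knowledge, no bound below order $n$ was available for the exact termination of {\sc Ssn} on arbitrary real inputs, even for typical radii.

In this paper, $\lambda$ and $b$ are arbitrary and we average only over $\beta$, taken uniform on $(0,1)$. The weights enter our bounds through the number
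\begin{equation}\label{eq:rho}
\rho:=\max_{1\le k\le n}\frac{k\norm{\lambda}^2}{\Lambda_k^2}\in[1,n],\qquad \Lambda_k:=\lambda_1+\cdots+\lambda_k.
\end{equation}
We choose the starting point of {\sc Ssn} by a geometric search and use a maximal inequality as a substitute for smoothness. This gives quadratic convergence with constants independent of $n$, $\lambda$ and $b$, outside a set of radii of explicitly bounded measure (Theorem \ref{thm:quad}). As a consequence, $x^*$ is found exactly with at most
\[
\log_2\log_2 n+\log_2\log_2(4\rho)+14
\]
PAVA calls on average (Theorem \ref{thm:mean}). Conversely, for every $\lambda$, each method that uses only local information on the dual function needs, for some $b$, an average of at least
\[
\max\{\log_2\log_2 n,\;2\log_2\log_2(4\rho)\}-O(\log\log\log n)
\]
calls (Theorem \ref{thm:lower}). The leading terms agree for the usual weights. The search matters, since from the starting point $0$ the largest possible average is $(1+o(1))\ln n/\ln\ln n$ (Theorem \ref{thm:cold}). The averaging matters too, since for every $\lambda$ the worst case over $b$ and $\tau$ is exactly $n$ steps (Theorem \ref{thm:all}). Our lower bound counts evaluations of the dual function. It does not apply to algorithms that work on the entries of $b$ directly, such as \cite{Davis} or the linear-time methods for special weights \cite{Brucker,Roth}.

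Section \ref{sec:prelim} recalls {\sc Ssn} and two elementary facts. Section \ref{sec:upper} contains the convergence results and Section \ref{sec:lower} the lower bound. Section \ref{sec:concl} concludes, and two technical lemmas are proved in the Appendix.

We write $\log$ for $\log_2$, $|E|$ for the Lebesgue measure of a set $E\subseteq\R$, and $\one_k\in\R^n$ for the vector with $k$ leading ones followed by zeros. Arithmetic is exact, and all constants in $O(\cdot)$ are absolute unless stated otherwise. In Section \ref{sec:upper}, $\E$ and $\Prob$ refer to uniform $\beta\in(0,1)$.

\section{Preliminaries}\label{sec:prelim}

Let $C:=\{x\in\R^n\mid x_1\ge\cdots\ge x_n\ge0\}$. After a signed permutation we may assume $b\in C$, and then $x^*$ is the projection of $b$ onto $\{x\in C\mid\inprod{\lambda}{x}=\tau\}$; see \cite[Proposition 2]{LiLi} or \cite{Davis,Zeng}. From now on $b\in C\setminus\{0\}$ and $\kappa:=\kappa_\lambda(b)=\inprod{\lambda}{b}$. The dual function of \cite{LiLi} and its derivative are
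\[
\phi(y)=\frac12\norm{\Pi_C(y\lambda+b)}^2-y\tau-\frac12\norm{b}^2,\qquad
\phi'(y)=\inprod{\lambda}{\Pi_C(y\lambda+b)}-\tau,
\]
where $\Pi_C$ is the projector onto $C$. The equation $\phi'(y)=0$ has a unique root $y^*$, and $x^*=\Pi_C(y^*\lambda+b)$ \cite[Section 3.2]{LiLi}.

The cone $C$ is generated by $\one_1,\ldots,\one_n$, and each face $F$ of $C$ is generated by a subset $\one_{k_1},\ldots,\one_{k_d}$, where $0=k_0<k_1<\cdots<k_d$. The orthogonal projector $H_F$ onto the span of $F$ averages a vector over each block $\{k_{i-1}+1,\ldots,k_i\}$ and sets the entries after $k_d$ to zero. Put
\[
M(F):=\lambda^TH_F\lambda=\norm{H_F\lambda}^2.
\]
In this notation, Algorithm {\sc Ssn} of \cite{LiLi} has parameters $\mu\in(0,1/2)$ and $\delta\in(0,1)$ and works as follows. At $y^j$ it computes $x^j=\Pi_C(y^j\lambda+b)$ and the smallest face $F$ containing $x^j$. It sets $d^j=-\phi'(y^j)/M(F)$ if $x^j\neq0$, and $d^j=-\phi'(y^j)$ otherwise. Then $y^{j+1}=y^j+\alpha d^j$ for the largest $\alpha\in\{1,\delta,\delta^2,\ldots\}$ with
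\begin{equation}\label{eq:armijo}
\phi(y^j+\alpha d^j)\le\phi(y^j)+\mu\alpha\phi'(y^j)d^j.
\end{equation}
We denote by $N$ the first index with $y^N=y^*$.

\begin{lemma}\label{lem:faces}
Let $F$ be a face of $C$. Then $H_F\lambda\in F$ and $\inprod{\lambda-H_F\lambda}{z}\ge0$ for all $z\in C$. If $F'\subseteq F$ is a nonzero face, then $\norm{\lambda}^2/\rho\le M(F')\le M(F)\le\norm{\lambda}^2$. Moreover, $1\le\rho\le n$.
\end{lemma}
\begin{proof}
The block averages of $\lambda$ are nonnegative and nonincreasing, so $H_F\lambda\in F$. Neither averaging nor truncating increases a partial sum of $\lambda$. Hence $\inprod{\lambda-H_F\lambda}{\one_k}\ge0$ for all $k$. A nonzero face $F'$ contains some $\one_k$, and projecting $\lambda$ onto nested subspaces gives $\Lambda_k^2/k\le M(F')\le M(F)\le\norm{\lambda}^2$. Finally, $\Lambda_k\cdot\Lambda_k/k\ge\lambda_1\Lambda_n/n\ge\norm{\lambda}^2/n$.
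\end{proof}

The second fact is the one-sided maximal inequality of F.~Riesz \cite{Riesz}, which we need only for step functions.

\begin{lemma}\label{lem:riesz}
Let $m\ge0$ be a right-continuous nonincreasing step function on $[a,a')$ and let $c>0$. The set $E$ of all $s\in[a,a')$ such that $m(t)-m(s)>c(s-t)$ for some $t\in[a,s]$ satisfies $|E|\le m(a)/c$.
\end{lemma}
\begin{proof}
Let $f(s)=m(s)+cs$ and $\bar f(s)=\sup_{[a,s]}f$, so that $E=\{\bar f>f\}$. The function $\bar f$ is continuous and piecewise affine. Apart from finitely many points, its slope is $0$ on $E$ and $c$ off $E$. Thus $c(a'-a-|E|)=\bar f(a'-)-f(a)\ge c(a'-a)-m(a)$.
\end{proof}

\section{Iteration complexity of the dual semismooth Newton method}\label{sec:upper}

We first describe all the dual functions that can occur. We then bound the number of steps for every radius, and finally prove the much smaller bounds that hold for most radii.

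\subsection{A description of the dual function}

It is convenient to use the variable $t=-y\ge0$. Set
\[
x(t):=\Pi_C(b-t\lambda),\qquad g(t):=\inprod{\lambda}{x(t)}=\phi'(-t)+\tau,\qquad t^*:=-y^*.
\]

\begin{definition}
A \emph{face path} is a right-continuous, piecewise constant family of faces $F(t)$, $t\ge0$, that is nonincreasing under inclusion, with $F(0)\ne\{0\}$ and $F(t)=\{0\}$ for large $t$. The function $m(t)=M(F(t))$ of a face path is called a \emph{profile}.
\end{definition}

The first half of the next result expresses the known fact that groups of coordinates only merge as the multiplier grows; compare \cite[Proposition 2.4]{Davis}. The second half will supply our hard instances.

\begin{proposition}\label{prop:path}
For each $b\in C\setminus\{0\}$, the smallest faces $F(t)$ containing $x(t)$ form a face path, and its profile satisfies
\begin{equation}\label{eq:gm}
g(t)=\int_t^\infty m(u)\,du,\qquad \norm{b}^2=2\int_0^\infty u\,m(u)\,du.
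\end{equation}
Conversely, every profile is the profile of some $b\in C\setminus\{0\}$.
\end{proposition}
\begin{proof}
Take any face path, and put $\xi(t)=\int_t^\infty H_{F(u)}\lambda\,du$ and $b=\xi(0)$. By Lemma \ref{lem:faces}, $\xi(t)\in F(t)$, and the vector
\begin{equation}\label{eq:normal}
b-t\lambda-\xi(t)=-\int_0^t(\lambda-H_{F(u)}\lambda)\,du
\end{equation}
lies in the polar cone of $C$. It is orthogonal to $F(t)$, because $F(t)\subseteq F(u)$ for $u\le t$. Hence $\xi(t)=\Pi_C(b-t\lambda)$, which gives the first identity in \eqref{eq:gm}. The second follows by integrating $\frac{d}{dt}\norm{\xi(t)}^2=-2g(t)$.

Now let $b$ be given. Start at $b$ and move with velocity $-H_F\lambda$, where $F$ is the smallest face containing the current point, until the relative boundary of $F$ is reached. This takes a positive and finite time, since $\inprod{\lambda}{\cdot}$ is nonnegative on $C$ and decreases at the rate $M(F)>0$. After at most $n$ such stages we reach $0$. The faces visited form a face path whose $\xi$ is our trajectory, and this proves the first assertion. Since $g$ determines $m$, the first paragraph also proves the converse.
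\end{proof}

Let $T$ be the first zero of $m$. On $[0,T)$ the function $m$ is nonincreasing and takes at most $n$ values, all in $[\norm{\lambda}^2/\rho,\norm{\lambda}^2]$. Thus $g$ is convex and decreases strictly from $\kappa$ to $0$ on $[0,T]$, and
\begin{equation}\label{eq:T}
0<t^*<T\le\rho\kappa/\norm{\lambda}^2.
\end{equation}
If $\beta$ is uniform, then $t^*=g^{-1}(\beta\kappa)$ has the density $m/\kappa$.

\subsection{Bounds that hold for every radius}

For the iterates of {\sc Ssn}, write $t_j=-y^j$, $r_j=\phi'(y^j)=g(t_j)-\tau$ and $m_j=m(t_j)$. We always start in $[y^*,0]$, for example at $0$. Some restriction of this kind is necessary, because {\sc Ssn} advances by at most $\tau$ per step while $y^j<-T$. Inequality \eqref{eq:radzik} below is that of Radzik \cite{Radzik}.

\begin{proposition}\label{prop:newton}
Let $y^0\in[y^*,0]$. Then {\sc Ssn} always takes the unit step, $t_j\le t_{j+1}=t_j+r_j/m_j\le t^*$, and
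\begin{equation}\label{eq:radzik}
0\le r_{j+1}\le\Big(1-\frac{m_{j+1}}{m_j}\Big)r_j.
\end{equation}
If $m$ has no jump in $(t_j,t^*)$, then $t_{j+1}=t^*$.
\end{proposition}
\begin{proof}
Suppose $0\le t_j\le t^*$. Then $x^j\ne0$ and $d^j=-r_j/m_j$. Let $t'=t_j+r_j/m_j$. For $t\ge t_j$ we have $g(t)-\tau\ge r_j-m_j(t-t_j)$, with equality up to the first jump of $m$ after $t_j$. Hence $t'\le t^*$, with equality if there is no jump in $(t_j,t^*)$. Also,
\[
\phi(-t')-\phi(-t_j)=-\int_{t_j}^{t'}(g(t)-\tau)\,dt\le-\frac{r_j^2}{2m_j}=\frac12\phi'(y^j)d^j.
\]
So \eqref{eq:armijo} holds with $\alpha=1$, and $t_{j+1}=t'$. Finally, $r_j-r_{j+1}=\int_{t_j}^{t_{j+1}}m\ge m_{j+1}r_j/m_j$.
\end{proof}

\begin{theorem}\label{thm:all}
For all $\lambda$, $b$, $\tau$ and $y^0\in[y^*,0]$, Algorithm {\sc Ssn} satisfies $N\le n$ and
\begin{equation}\label{eq:rate}
r_k\le\big(1-\rho^{-1/k}\big)^kr_0\le\Big(\frac{\ln n}{k}\Big)^kr_0,\quad k\ge1.
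\end{equation}
For every $\lambda$ there are $b$ and $\tau$ with $N=n$ from $y^0=0$. If $\lambda=\one_n$ and $n^{1/k}$ is an integer, the first factor in \eqref{eq:rate} cannot be lowered.
\end{theorem}
\begin{proof}
By \eqref{eq:radzik}, $r_{j+1}>0$ implies $m_{j+1}<m_j$. As $m$ has at most $n$ positive values, $r_n=0$. Two applications of the arithmetic--geometric mean inequality give
\[
\prod_{j<k}\Big(1-\frac{m_{j+1}}{m_j}\Big)\le\Big(1-\frac1k\sum_{j<k}\frac{m_{j+1}}{m_j}\Big)^k\le\Big(1-\Big(\frac{m_k}{m_0}\Big)^{1/k}\Big)^k,
\]
and \eqref{eq:rate} follows from $m_k/m_0\ge1/\rho\ge1/n$.

For sharpness, take nonzero faces $F_0\supset\cdots\supset F_k$ whose values $M_j=M(F_j)$ strictly decrease, and fix $\eta\in(0,1)$. Define $t_0=0$, $r_0=1$ and, for $j<k$,
\[
t_{j+1}=t_j+r_j/M_j,\qquad r_{j+1}=(1-\eta)(1-M_{j+1}/M_j)r_j.
\]
Consider the profile that starts at $M_0$, drops to $M_{j+1}$ at $t_j+\eta(t_{j+1}-t_j)$, and drops to $0$ at some $T>t_k+r_k/M_k$. Realize it by Proposition \ref{prop:path} and set $\tau=\kappa-1>0$. Since $\int_{t_j}^{t_{j+1}}m=r_j-r_{j+1}$, the numbers $t_j$ and $r_j$ are the iterates and residuals of {\sc Ssn}. In particular, $N>k$.

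For $\lambda=\one_n$, restricting the support to the first $l$ coordinates gives a face with $M=l$. Taking $M_j=n^{1-j/k}$ and $\eta\to0$ proves the last assertion. Taking $M_j=n-j$ and $k=n-1$ gives $N=n$, and the same holds for every constant $\lambda$ by scaling. If instead $\lambda_i>\lambda_{i+1}$ for some $i$, start from $F_0=C$, pool $i$ with $i+1$, and enlarge this block by one index at a time. The mean weight of the block lies strictly between its extreme weights, so it differs from each adjacent weight. Hence $M$ decreases strictly $n-1$ times, and again $N=n$.
\end{proof}

\begin{corollary}\label{cor:int}
If $\lambda$ and $b$ have integer entries bounded by $U$, then $N\le6\log n+4\log U+3$ for every real $\tau\in(0,\kappa)$ and every $y^0\in[y^*,0]$.
\end{corollary}
\begin{proof}
By \eqref{eq:normal}, $x(t)=H_{F(t)}(b-t\lambda)$. At a jump of $m$, two adjacent block means of $b-t\lambda$ become equal, or the last one becomes zero. The jump points are therefore fractions with denominators at most $n^2U$, and they are at least $(n^2U)^{-2}$ apart. Let $k=\lfloor6\log n+4\log U\rfloor+1$. Since $m(t^*)\ge1/n$ and $r_0\le nU^2$, \eqref{eq:rate} gives $t^*-t_k\le nr_k\le n^2U^22^{-k}<(n^2U)^{-2}$. So $m$ has at most two values on $[t_k,t^*]$, and $r_{k+2}=0$ by \eqref{eq:radzik}.
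\end{proof}

\subsection{A geometric search for the starting point and the resulting convergence}

Let $p=\lceil\log\rho\rceil+1$ and define
\[
a_0=0,\qquad a_i=2^{i-1}\kappa/\norm{\lambda}^2\quad(1\le i\le p).
\]
By \eqref{eq:T}, the intervals $I_i=[a_i,a_{i+1})$, $0\le i<p$, cover $[0,T)$. Their lengths $h_i$ satisfy
\begin{equation}\label{eq:grid}
h_im(a_i)\le\kappa,\qquad h_i^2m(a_i)\le\norm{b}^2,\qquad \sum_{i=0}^{p-1}h_im(a_i)\le3\kappa.
\end{equation}
For $i=0$ the first two bounds follow from $m(0)\le\norm{\lambda}^2$ and $\kappa\le\norm{\lambda}\norm{b}$. For $i\ge1$ they follow from \eqref{eq:gm}, because $h_i=a_i$ and $m\ge m(a_i)$ on $[0,a_i]$. The third holds because $h_im(a_i)\le2h_{i-1}m(a_i)\le2\int_{I_{i-1}}m$ for $i\ge1$.

Classical proofs of quadratic convergence require a Lipschitz derivative, whereas $m$ is a step function. However, we need the Lipschitz condition only at $t^*$, and only from one side.

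\begin{definition}\label{def:regular}
Let $A\ge1$ and let $i$ be the index with $t^*\in I_i$. The radius $\tau$ is \emph{$A$-regular} if
\begin{enumerate}
\item[{\rm(R1)}] $m(t)\le m(t^*)\big(1+A(t^*-t)/h_i\big)$ for all $t\in[a_i,t^*]$;
\item[{\rm(R2)}] no jump point $t$ of $m$ satisfies $\tau<g(t)<\tau+\kappa/(An)$.
\end{enumerate}
\end{definition}

The following estimate is the key to our upper bounds. Its right-hand side does not depend on $n$, $\lambda$ or $b$.

\begin{proposition}\label{prop:regular}
For all $\lambda$, $b$ and $A\ge1$,
\[
\Prob(\tau\mbox{ is not $A$-regular})\le\frac{4+3\ln A}{A}.
\]
\end{proposition}
\begin{proof}
Let $E_i$ be the set of values of $t^*$ in $I_i\cap[0,T)$ for which (R1) fails. If $s\in E_i$ and $m(s)>z>0$, then $m(t)-m(s)>(Az/h_i)(s-t)$ for some $t\in[a_i,s]$. Lemma \ref{lem:riesz} yields
\[
|\{s\in E_i\mid m(s)>z\}|\le h_i\min\Big\{1,\frac{m(a_i)}{Az}\Big\}.
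\]
Integrating over $0<z<m(a_i)$ gives $\int_{E_i}m\le h_im(a_i)(1+\ln A)/A$. Since $t^*$ has density $m/\kappa$, \eqref{eq:grid} shows that (R1) fails with probability at most $3(1+\ln A)/A$. Each of the at most $n$ jump points violates (R2) with probability at most $1/(An)$.
\end{proof}

We can now state the algorithm. By Proposition \ref{prop:newton}, Steps 1 and 2 generate exactly the iterates of {\sc Ssn}. Only Step 0, which is in the spirit of \cite{Ye}, has been added.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm {\sc Gssn}: {\sc Ssn} with a geometric search for the starting point}
\begin{description}
\item[Step 0.] By binary search over the indices, find $i\in\{0,\ldots,p-1\}$ with $\phi'(-a_i)\ge0>\phi'(-a_{i+1})$. Set $y^0=-a_i$ and $j=0$.
\item[Step 1.] Compute $x^j=\Pi_C(y^j\lambda+b)$. If $\inprod{\lambda}{x^j}=\tau$, return $x^j$.
\item[Step 2.] With $F$ the smallest face containing $x^j$, set $y^{j+1}=y^j-\phi'(y^j)/M(F)$. Increase $j$ by one and go to Step 1.
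\end{description}
}}
\medskip

The signs at $a_0$ and $a_p$ are known in advance, so Step 0 costs at most $\lceil\log p\rceil$ PAVA calls. This is at most five for $n\le2^{31}$. The index it finds is the one with $t^*\in I_i$.

\begin{theorem}\label{thm:quad}
Let $\tau$ be $A$-regular, let $t^*\in I_i$, and put $j_A=\lceil\frac32\log(2A)\rceil$. Start {\sc Ssn} at any $y^0\in[y^*,-a_i]$, for instance as in {\sc Gssn}. Then
\begin{equation}\label{eq:quad}
|y^{j+1}-y^*|\le\frac{A}{h_i}|y^j-y^*|^2\quad\mbox{for all }j\ge0,
\end{equation}
and
\begin{equation}\label{eq:double}
\max\Big\{\frac{|\phi'(y^{j_A+k})|}{\kappa},\ \frac{\norm{x^{j_A+k}-x^*}}{\norm{b}}\Big\}\le\frac{2^{-2^k}}{A}\quad\mbox{for all }k\ge0.
\end{equation}
Moreover, $N\le j_A+\lceil\log\log n\rceil+1$.
\end{theorem}
\begin{proof}
Write $m_*=m(t^*)$, $e_j=t^*-t_j\in[0,h_i]$ and $z_j=Ae_j/h_i$. Monotonicity of $m$ gives $m_*e_j\le r_j\le m_je_j$. By (R1),
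\[
e_{j+1}=e_j-\frac{r_j}{m_j}\le e_j\,\frac{m_j-m_*}{m_j}\le\frac{A}{h_i}e_j^2.
\]
This is \eqref{eq:quad}, or equivalently $z_{j+1}\le z_j^2$.

Next, \eqref{eq:radzik} and the inequality $v(1-v)\le1/4$ imply $r_{j+1}m_{j+1}\le r_jm_j/4$. Using (R1) again,
\[
m_*^2e_j\le r_jm_j\le4^{-j}m_0^2e_0\le4^{-j}(1+A)^2m_*^2h_i.
\]
Hence $z_j\le4^{1-j}A^3$. It follows that $z_{j_A}\le1/2$ and $z_{j_A+k}\le2^{-2^k}$. By \eqref{eq:grid} and the firm nonexpansiveness of $\Pi_C$,
\[
r_j\le m(a_i)e_j\le\frac{\kappa z_j}{A},\qquad
\norm{x^j-x^*}^2\le\inprod{x^j-x^*}{e_j\lambda}=e_jr_j\le m(a_i)e_j^2\le\frac{\norm{b}^2z_j^2}{A^2},
\]
which proves \eqref{eq:double}.

For $j=j_A+\lceil\log\log n\rceil$ we obtain $r_j\le\kappa/(An)$. By (R2), $m$ has no jump in $(t_j,t^*)$, and Proposition \ref{prop:newton} gives $t_{j+1}=t^*$.
\end{proof}

Combining the last two results gives our main upper bound.

\begin{theorem}\label{thm:mean}
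For all $\lambda$ and $b$, Algorithm {\sc Gssn} satisfies $\E N\le\lceil\log\log n\rceil+11$. It returns the exact projection after an average of at most
\[
\log\log n+\log\log(4\rho)+14
\]
PAVA calls, including those of Step 0. For each $\epsilon\in(0,1)$, it uses at most $\log\log n+\log\log(4\rho)+O(\log(2/\epsilon))$ calls for all $\beta$ outside a set of measure at most $\epsilon$.
\end{theorem}
\begin{proof}
For an integer $j\ge7$ take $A=2^{2j/3-1}$, so that $j_A=j$. Proposition \ref{prop:regular} and Theorem \ref{thm:quad} give
\[
\Prob\big(N>\lceil\log\log n\rceil+1+j\big)\le\big(4+(2j-3)\ln2\big)\,2^{1-2j/3}.
\]
The right-hand sides decay exponentially, and their sum over $j\ge7$ is $2.97\ldots<3$. Bounding the probabilities for $0\le j\le6$ by $1$ proves the bound on $\E N$. The number of calls is at most $\lceil\log p\rceil+N+1$, where $p\le\log(4\rho)$. The remaining assertions follow.
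\end{proof}

\begin{remark}
Exceptional radii do occur for {\sc Gssn}. In the examples of Theorem \ref{thm:all}, increasing $T$ makes $\kappa$ arbitrarily large without changing $t^*$. For large $T$ we have $a_1>t^*$, so Step 0 returns $y^0=0$ and $N=n$.
\end{remark}

The next theorem shows that omitting Step 0 makes the average almost exponentially larger on some inputs.

\begin{theorem}\label{thm:cold}
For {\sc Ssn} started at $y^0=0$,
\[
\sup_{\lambda,\,b}\E N=(1+o(1))\frac{\ln n}{\ln\ln n}\quad\mbox{as }n\to\infty.
\]
\end{theorem}
\begin{proof}
Let $n$ be large, $V=\ln n$ and $Z=V/(\ln V)^3$. With $t^*\in I_i$, put $D=g(a_i)-\tau$. There are $p$ possible indices $i$, so $\Prob(D<\epsilon\kappa)\le p\epsilon$ for all $\epsilon>0$. Hence $\E\ln(\kappa/D)\le1+\ln p=O(\ln V)$. At most $V/\ln Z$ steps have $m_{j+1}/m_j\le1/Z$. By \eqref{eq:radzik}, every other step multiplies the residual by at most $e^{-1/Z}$. So after at most $V/\ln Z+Z\ln(\kappa/D)+1$ steps we have $r_j\le D$, that is, $t_j\ge a_i$. From that iterate on Theorem \ref{thm:quad} applies, and the computation in Theorem \ref{thm:mean} gives
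\[
\E N\le\frac{V}{\ln Z}+O(Z\ln V)+O(\ln V)=(1+o(1))\frac{V}{\ln V}.
\]

For the lower bound, take $\lambda=\one_n$, $b_1=V\ln V$, and $b_l=1/l$ for $l\ge2$. Then $m(t)$ is the number of entries of $b$ larger than $t$. Since $\kappa\le b_1+V$ and $g(1)=b_1-1$, we have $t^*\ge1$ with probability $1-o(1)$. For $1/n\le u<1$ we have $m(u)=\lceil1/u\rceil-1\ge1/(2u)$. Therefore $u_j=\max\{t_j,1/n\}$ satisfies $u_{j+1}\le(1+2\kappa)u_j$ as long as $u_j<1$. If $t^*\ge1$, it follows that $N\ge V/\ln(1+2\kappa)=(1-o(1))V/\ln V$.
\end{proof}

\section{A lower bound for all local methods}\label{sec:lower}

We now ask whether another root-finding scheme can beat Theorem \ref{thm:mean}. We use a local oracle in the sense of Nemirovski and Yudin \cite{NY}.

\begin{definition}\label{def:local}
A \emph{local method} is given $\lambda$, $\tau$ and the three numbers $\kappa$, $\norm{b}$ and $T$. It chooses points $y\in\R$ by an adaptive, measurable and possibly randomized rule. At each point it receives $\phi(y)$, $\phi'(y)$ and both one-sided derivatives of $\phi'$. Its \emph{cost} is the index of its first query at $y^*$, or $\infty$ if there is none. Let $\cQ(\lambda)$ be the infimum over local methods of the supremum over $b\in C\setminus\{0\}$ of the expected cost for uniform $\beta$.
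\end{definition}

Since $\phi$ is piecewise quadratic, an answer describes $\phi$ completely near $y$. The number $T=\max_k(b_1+\cdots+b_k)/\Lambda_k$ is the dual norm of $b$, which supplies the initial bracket in \cite{Zeng}. Bisection, secant and Dekker--Brent iterations, {\sc Ssn} and {\sc Gssn} are all local. A method that outputs $y^*$ without querying it fits the definition at the price of one more query.

Our hard profiles require many closely spaced values of $M$. We call nonzero faces $F_0\supseteq\cdots\supseteq F_d$ a \emph{$(\gamma,R)$-chain} if $M(F_{l+1})\ge(1-\gamma)M(F_l)$ for all $l<d$ and $M(F_0)\ge R\,M(F_d)$. The following two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:chain}
Every $\lambda$ has a $(\rho^{-1/2},\sqrt\rho/2)$-chain. If $n$ exceeds an absolute constant, every $\lambda$ also has an $(n^{-1/2},\sqrt{\ln n}/5)$-chain.
\end{lemma}

By the \emph{moments} of a function $f$ we mean the two numbers $\int f(t)\,dt$ and $\int tf(t)\,dt$.

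\begin{lemma}\label{lem:round}
There is an absolute constant $\eta_0\in(0,1/4)$ with the following property. Let $f$ decrease affinely from $v_1$ to $v_0<v_1$ on an interval. Let $w_1,w_2,w_3$ be within $\eta_0(v_1-v_0)$ of $v_1$, $(v_0+v_1)/2$, $v_0$, respectively. Then some step function taking the values $w_1,w_2,w_3$ in this order has the same moments as $f$ on the interval. Its jump points can be chosen as continuous functions of the data.
\end{lemma}

The construction below hides $t^*$ in two independent ways. Its scale is one of $S$ candidates, and a query at a wrong scale reveals only a direction. Within the right scale there are $K$ nested levels of random perturbations, and a query is unlikely to get past more than one of them.

\begin{proposition}\label{prop:hard}
There is an absolute constant $q_0$ such that the following holds. Let $S,K\ge1$ be integers and let $q\ge\max\{q_0,(S+K)^3\}$ be a power of two. If $\lambda$ has a $(\gamma,q^{S+3})$-chain with $\gamma=q^{-6\cdot2^K}$, then
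\[
\cQ(\lambda)\ge K+\log S-O(1).
\]
\end{proposition}
\begin{proof}
Scaling $\lambda$ and $\tau$ by a common factor only rescales $y$. So we may assume that the values of $M$ along the chain run from $2$ down to at most $q^{-S-2}$. Put $T=q^{S+1}$, and split $[0,T)$ into the \emph{bands} $B_0=[0,1)$ and $B_i=[q^{i-1},q^i)$, $1\le i\le S+1$. Queries are described in the variable $t=-y$.

\medskip
\noindent{\it Part 1: the scales.} Let $\chi_i$ equal $q^{-i}$ on $[0,q^i)$ and $0$ elsewhere. Its moments are $1$ and $q^i/2$. With $\varepsilon=q/(1+q+q^2)\le1/q$, define for $1\le s\le S$
\[
\pi_s=\chi_s+\varepsilon\sum_{i=0}^{s-2}\chi_i+\varepsilon\sum_{i=s+2}^{S+1}\chi_i,\qquad
\omega(t)=\frac1q\sum_{i=0}^{S+1}(2-q^{-i}t)\chi_i(t).
\]
For $s<S$ we have $\pi_s-\pi_{s+1}=\chi_s-\chi_{s+1}-\varepsilon\chi_{s-1}+\varepsilon\chi_{s+2}$. Because $\varepsilon(q^3-1)=q^2-q$, this difference has zero moments and vanishes outside $[q^{s-1},q^{s+2})$. The function $\omega+\pi_s$ is nonincreasing. On $B_i$ it is affine with slope at most $-q^{-2i-1}$, and its values lie in $[q^{-i-1},2q^{-i}]$.

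\medskip
\noindent{\it Part 2: the perturbations.} Put $\ell_k=q^{5-3\cdot2^k}$, so that $\ell_1=1/q$ and $\ell_{k+1}=q^{-5}\ell_k^2$. For $1\le k\le K+1$, split each band $B_i$ into half-open \emph{$k$-cells} of length $q^i\ell_k$. Each quarter of a $k$-cell is a union of $(k+1)$-cells.

Let $\psi$ be the piecewise affine function that interpolates the values $0,1,-2,1,0$ at $0,\frac14,\frac12,\frac34,1$ and vanishes outside $[0,1]$. It has zero moments and Lipschitz constant $12$. Its primitive $\Psi(v)=\int_0^v\psi$ satisfies $\Psi(1-v)=-\Psi(v)$. For $0\le v\le\frac14$ we have $\Psi(v)=2v^2$ and $\Psi(\frac12-v)=2v-6v^2\ge2v^2$. Hence
\begin{equation}\label{eq:Psi}
|\Psi(v)|\ge2\,{\rm dist}(v,\{0,\tfrac12,1\})^2,\quad 0\le v\le1.
\end{equation}
For a $k$-cell $c\subseteq B_s$ with $k\le K$ and left endpoint $\alpha$, let $\psi_c(t)=q^{-s-2}\ell_k\,\psi\big((t-\alpha)/(q^s\ell_k)\big)$. Given numbers $\theta_c\in[0,1]$ for all these cells, define
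\[
f_{s,\theta}=\omega+\pi_s+\sum_c\theta_c\psi_c.
\]
The last sum vanishes at the ends of $B_s$, and its Lipschitz constant is at most $12Kq^{-2s-2}\le\frac12q^{-2s-1}$. So $f_{s,\theta}$ is nonincreasing, and its values on $B_i$ still lie in $[q^{-i-1},2q^{-i}]$. On each $(K+1)$-cell of $B_i$ it is affine with slope at most $-\frac12q^{-2i-1}$. All the functions $f_{s,\theta}$ have the same moments, and their integral is
\[
\kappa=1+\varepsilon(S-1)+\frac{3(S+2)}{2q}\in\Big[1,1+\frac{5S}{q}\Big].
\]

\medskip
\noindent{\it Part 3: rounding to profiles.} On a $(K+1)$-cell of $B_i$, the function $f_{s,\theta}$ falls from some $v_1$ to some $v_0$ with $v_1-v_0\ge\frac12q^{-i-1}\ell_{K+1}$. Round $v_1$ and $(v_0+v_1)/2$ down, and $v_0$ up, to the nearest values of $M$ on the chain. Each rounding error is at most $4\gamma q^{-i}\le8q^{-4}(v_1-v_0)$. By Lemma \ref{lem:round}, we can replace $f_{s,\theta}$ on this cell by a decreasing step function with the same moments, whose values are chain values in $[v_0,v_1]$. The replacement depends only on the restriction of $f_{s,\theta}$ to the cell. Doing this on every cell produces a profile $m_{s,\theta}$, which Proposition \ref{prop:path} realizes by a vector $b_{s,\theta}$. By \eqref{eq:gm}, all these vectors have the same $\kappa$, $\norm{b}$ and $T$.

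For any input with profile $m$ we have
\[
\phi(-t)=(\tau-\kappa)t+\int_0^t(t-u)m(u)\,du,\quad t\ge0,
\]
while $\phi(-t)=(\tau-\kappa)t+\frac12\norm{\lambda}^2t^2$ for $t<0$. Since all our profiles have equal moments, we obtain the following locality property for each fixed $\tau$.
\begin{enumerate}
\item[(L)] If two of the functions $f_{s,\theta}$ agree outside an interval that is a union of cells, then their instances give the same answer to every query outside the closure of that interval.
\end{enumerate}

Now draw $s$ uniformly from $\{1,\ldots,S\}$, and draw the $\theta_c$ independently and uniformly from $[0,1]$. The radius $\tau=\beta\kappa$ is independent of $(s,\theta)$. By conditioning on the random choices of the method, it suffices to bound the expected cost $Q$ of a deterministic method on this random instance. Put $L=\lfloor\log S\rfloor$ and $J=K+L$.

\medskip
\noindent{\it Part 4: the cost of finding the scale.} Let $\sigma$ be the index of the first query in the window $W_s=[q^{s-1},q^{s+1}]$. By Part 1 and (L), a query to the left of $W_s$ is answered as for $f_{S,0}$, and a query to the right of $W_s$ as for $f_{1,0}$. For fixed $\tau$, the method therefore follows a fixed binary tree up to and including query $\sigma$. The first $j$ levels of this tree contain fewer than $2^j$ points, and each point lies in at most three windows. Thus $\Prob(\sigma\le j)\le3\cdot2^j/S$, and
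\begin{equation}\label{eq:sigma}
\E\min\{\sigma,L\}=\sum_{j=0}^{L-1}\Prob(\sigma>j)\ge L-3.
\end{equation}

\medskip
\noindent{\it Part 5: the cost within the scale.} If a point has relative position $v\in[0,1]$ in the closure of a cell, call ${\rm dist}(v,\{0,\frac12,1\})$ its \emph{margin} in that cell. Let $G(u)=\int_u^\infty f_{s,\theta}$. For $k\le K$, call the $j$th query $u_j$ \emph{$k$-lucky} if
\begin{enumerate}
\item[(a)] it is the first query in the closure of some $k$-cell $c\subseteq B_s$, and its margin in $c$ is at least $1/q$; and
\item[(b)] $|G(u_j)-\tau|\le2\ell_{k+1}$.
\end{enumerate}
Fix $s$, $\tau$, a $k$-cell $c\subseteq B_s$, and all coefficients other than $\theta_c$. By (L), whether (a) holds with this $c$ does not depend on $\theta_c$, and when it holds, $u_j$ does not depend on $\theta_c$ either. In that case $G(u_j)$ is affine in $\theta_c$, and by \eqref{eq:Psi} its slope has absolute value at least $2q^{-4}\ell_k^2$. So (b) has conditional probability at most $4\ell_{k+1}/(2q^{-4}\ell_k^2)=2/q$. The events (a) for different $k$-cells are disjoint. Hence $u_j$ is $k$-lucky with probability at most $2/q$.

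Call an outcome \emph{good} if none of the first $J$ queries is $k$-lucky for any $k\le K$, if $t^*\in B_s$, and if $t^*$ has margin at least $2/q$ in its $k$-cell for every $k\le K$. Given $(s,\theta)$, the root $t^*$ has density $m_{s,\theta}/\kappa$. Since $\int_{B_s}m_{s,\theta}\ge\int_{B_s}\chi_s=1-1/q$, we have $\Prob(t^*\notin B_s)\le6S/q$. On $B_s$ the density is at most $2q^{-s}$, and for each $k$ the points of margin less than $2/q$ have measure at most $8q^{s-1}$. Altogether,
\begin{equation}\label{eq:bad}
\Prob(\mbox{not good})\le\frac{2JK+6S+16K}{q}=O\Big(\frac1{S+K}\Big).
\end{equation}

We claim that $Q\ge K+\min\{\sigma,L\}$ for every good outcome. This is clear if $Q>J$, so suppose $Q\le J$. Let $c_k$ be the $k$-cell containing $t^*$, and let $\sigma_k$ be the index of the first query in its closure. Then
\[
\sigma\le\sigma_1\le\cdots\le\sigma_{K+1}\le Q.
\]
Suppose that $\sigma_k=\sigma_{k+1}=j$ for some $k\le K$. The relative positions of $u_j$ and $t^*$ in $c_k$ differ by at most $\ell_{k+1}/\ell_k\le1/q$, so (a) holds. The nonincreasing functions $G$ and $g$ agree at the endpoints of $c_{k+1}$ and fall by at most $2\ell_{k+1}$ across it. As $g(t^*)=\tau$, (b) holds too. Then $u_j$ is $k$-lucky, a contradiction. So the $\sigma_k$ increase strictly, and $Q\ge\sigma+K$, which proves the claim.

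Since $K+\min\{\sigma,L\}\le J\le S+K$, the claim together with \eqref{eq:sigma} and \eqref{eq:bad} gives $\E Q\ge K+L-O(1)$.
\end{proof}

\begin{theorem}\label{thm:lower}
As $n\to\infty$, uniformly over all weight vectors $\lambda$,
\[
\max\{\log\log n,\,2\log\log(4\rho)\}-O(\log\log\log n)\le\cQ(\lambda)\le\log\log n+\log\log(4\rho)+14.
\]
In particular, $\cQ(\lambda)=\Theta(\log\log n)$ for every OWL1 norm.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:mean}, because the slope $m_j$ used by {\sc Gssn} is the left derivative of $\phi'$ at $y^j$.

For the first lower bound, let $S=1$, let $q$ be the least power of two with $q\ge(\log\log n)^3$, and let $K$ be the largest integer with $q^{6\cdot2^K}\le\sqrt n$. For large $n$ we have $q\ge q_0$, $2\le K+1\le\log\log n$ and $q^4\le\sqrt{\ln n}/5$. So Proposition \ref{prop:hard} applies to the second chain of Lemma \ref{lem:chain}, and $K\ge\log\log n-\log\log q-O(1)$.

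The second lower bound is trivial if $\rho$ is below an absolute constant. Otherwise, let $q$ be the least power of two with $q\ge(\log\rho)^3$, and let $S$ and $K$ be the largest integers with $q^{S+3}\le\sqrt\rho/2$ and $q^{6\cdot2^K}\le\sqrt\rho$. Then $S,K\ge1$ and $S+K\le\log\rho$, so Proposition \ref{prop:hard} applies to the first chain of Lemma \ref{lem:chain}. Both $K$ and $\log S$ are at least $\log\log\rho-\log\log\log\rho-O(1)$. Since $\rho\le n$, the result follows.
\end{proof}

\begin{corollary}\label{cor:examples}
We have $\cQ(\lambda)=2\log\log n+O(\log\log\log n)$ as $n\to\infty$, and {\sc Gssn} attains this value, for
\begin{enumerate}
\item the Ky Fan weights $\lambda=\one_k$, $1\le k\le n$, which include the $\ell_\infty$ and $\ell_1$ norms;
\item the OSCAR weights $\lambda_i=c_1+c_2(n-i)$, with $c_1,c_2\ge0$ not both zero;
\item the Benjamini--Hochberg weights of SLOPE, where $\lambda_i$ is the standard normal quantile of order $1-i\alpha/(2n)$ for a fixed $\alpha\in(0,1)$.
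\end{enumerate}
For $\lambda_i=i^{-1/2}$ we have $\cQ(\lambda)=\log\log n+O(\log\log\log n)$, again attained by {\sc Gssn}.
\end{corollary}
\begin{proof}
By \eqref{eq:rho}, $\rho\ge\max\{\norm{\lambda}^2/\lambda_1^2,\,n\norm{\lambda}^2/\Lambda_n^2\}$. In the first case this gives $\rho\ge\max\{k,n/k\}\ge\sqrt n$. In the second, at least half of the weights are at least $\lambda_1/2$, so $\rho\ge n/8$. In the third, $\lambda_n$ is a positive constant and $\lambda_1^2\le2\ln(2n/\alpha)$, so $\rho\ge\sqrt n$ for large $n$. In all three cases $\log\log(4\rho)=\log\log n+O(1)$. For $\lambda_i=i^{-1/2}$ we have $\Lambda_k\ge\sqrt k$, and hence $\rho\le1+\ln n$. Now apply Theorems \ref{thm:mean} and \ref{thm:lower}.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have replaced the asymptotic convergence and termination theorems for the dual semismooth Newton method by explicit bounds. In the worst case the method takes exactly $n$ steps. With a geometric search for its starting point, it needs only $O(\log\log n)$ PAVA calls on average over the radius, whatever the weights and the input. No local method improves this order for any OWL1 norm, or the leading constant for the usual weights. The leading constant remains open for weights where $\log\log(4\rho)/\log\log n$ stays away from both $0$ and $1$.

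\section{Appendix}

\noindent{\bf Proof of Lemma \ref{lem:chain}.}
For $1\le k\le l\le n$, consider the face
\[
F_{k,l}=\{x\in C\mid x_1=\cdots=x_k,\ x_i=0\mbox{ for }i>l\},\qquad
M_{k,l}:=M(F_{k,l})=\frac{\Lambda_k^2}{k}+\sum_{k<i\le l}\lambda_i^2.
\]
The face shrinks when $k$ increases or $l$ decreases. For $k<l$,
\begin{equation}\label{eq:steps}
M_{k,l}-M_{k+1,l}=\frac{k}{k+1}\Big(\frac{\Lambda_k}{k}-\lambda_{k+1}\Big)^2\le\frac{M_{k,l}}{k+1},\qquad
M_{k,l}-M_{k,l-1}=\lambda_l^2\le\frac{M_{k,l}}{l}.
\end{equation}
Thus a unit move of an index that is at least $r$ multiplies $M$ by at least $1-1/r$.

For the first chain, let $r=\lceil\sqrt\rho\,\rceil\le n$, and choose $k$ with $M_{k,k}=\norm{\lambda}^2/\rho=M_{1,n}/\rho$. If $k\ge r$, go by unit moves from $F_{r,n}$ to $F_{k,k}$. By \eqref{eq:steps}, $M_{r,n}\ge M_{1,n}/r=(\rho/r)M_{k,k}$. If $k<r$, go from $F_{1,n}$ to $F_{1,r}$. Now \eqref{eq:steps} gives $M_{k,k}\ge(k/r)M_{k,r}\ge M_{1,r}/r$, so $M_{1,n}\ge(\rho/r)M_{1,r}$. In both cases we have a $(1/r,\rho/r)$-chain, and $\rho/r\ge\sqrt\rho/2$.

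For the second chain, let $r=\lceil\sqrt n\,\rceil$ and $D=\lfloor\sqrt{\ln n}\rfloor$. For large $n$ we have $rD^D\le n$. The squares of the weights with index above $r$ sum to at most $M_{r,n}$. Hence some $k\in\{rD,rD^2,\ldots,rD^D\}$ satisfies $\sum_{k/D<i\le k}\lambda_i^2\le M_{r,n}/D$. Also $M_{k/D,k/D}\le M_{r,n}$, since $k/D\ge r$. By the Cauchy--Schwarz inequality,
\[
\Lambda_k\le\Lambda_{k/D}+\sqrt{kM_{r,n}/D}\le2\sqrt{kM_{r,n}/D}.
\]
So $M_{k,k}\le4M_{r,n}/D$, and unit moves from $F_{r,n}$ to $F_{k,k}$ form a $(1/r,D/4)$-chain. For large $n$, $D/4\ge\sqrt{\ln n}/5$. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem:round}.}
After affine changes of the variable and of the values, $f(t)=1-t$ on $[0,1]$. Jump points $0<z_1<z_2<1$ give the required moments exactly when
\[
w_3+(w_1-w_2)z_1+(w_2-w_3)z_2=\tfrac12,\qquad
w_3+(w_1-w_2)z_1^2+(w_2-w_3)z_2^2=\tfrac13.
\]
For $(w_1,w_2,w_3)=(1,\frac12,0)$, a solution is $z_1=\frac12-\frac1{\sqrt{12}}$, $z_2=\frac12+\frac1{\sqrt{12}}$. At this solution the Jacobian determinant with respect to $(z_1,z_2)$ equals $(z_2-z_1)/2\neq0$. The lemma follows from the implicit function theorem. \qed

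\end{document}
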